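\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\XX}{\bm{X}}
\newcommand{\YY}{\bm{Y}}
\newcommand{\ZZ}{\bm{Z}}
\newcommand{\TT}{\bm{T}}
\newcommand{\LL}{\bm{\Lambda}}

\title{A SHORT PROOF OF THE EFFICIENCY OF BLACK-BOX\\ IMPORTANCE SAMPLING FOR VaR AND CVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
This paper gives an elementary proof of the variance reduction theorem of Deo and Murthy (2021b) for black-box Importance Sampling (IS) of Value at Risk and Conditional Value at Risk. At tail level $\beta$, the likelihood ratio is shown to be at most $\beta^{1-\varepsilon}$ on the entire tail event. This inequality yields both variance bounds and both central limit theorems, for equal or unequal marginals, without a large deviations principle. Two counterexamples show that the theorem is false under its printed hypotheses alone: the original argument also relies on control of the hazard rates and on a non-degenerate loss tail. We state these two requirements explicitly and prove the full conclusion under them.

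\section{INTRODUCTION}
Value at Risk (VaR) and Conditional Value at Risk (CVaR) at level $\beta$ summarize the worst $\beta$-fraction of the outcomes of a loss $L(\XX)$. Plain simulation sees such an outcome once in $1/\beta$ draws, which makes IS attractive when $\beta$ is small. Glynn (1996) and Sun and Hong (2010) provide limit theorems for IS estimators of these risk measures once a sampling distribution has been chosen. Deo and Murthy (2021a), building on a tail model of de Valk (2016), generate a sampling distribution for tail probabilities by stretching the samples of $\XX$ with a map that depends on the loss only through its growth rate. Deo and Murthy (2021b) adapt this map to VaR and CVaR. Their Theorem 1 asserts that both estimators are asymptotically normal, with variances that are $o(\beta^{1-\varepsilon})$ times those of plain simulation. Deo, Murthy, and Sarker (2022) and Deo and Murthy (2023) carry the method over to CVaR minimization.

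The only proof of this theorem that we know of is the original one. It writes the second moment of the estimator as an exponential integral, bounds the integral by a general form of Varadhan's lemma, and matches the resulting variational problem with the one that governs $\beta$. It imports a large deviations principle, a tail asymptotic and several technical lemmas from Deo and Murthy (2021a), and a central limit theorem from Sun and Hong (2010). It is written out for CVaR with identical marginals.

This paper replaces these ingredients with a pointwise comparison. Near any point of the tail event we find a unit cube, in standardized coordinates, that lies inside the event, unless the point is so remote that no cube is needed. The cube has probability at most $\beta$, so the standardized density at the point is at most $\beta^{1-o(1)}$. The other factors of the likelihood ratio are negligible in comparison. Hence the likelihood ratio is at most $\beta^{1-o(1)}$ on the tail event, and the variance of every tail functional shrinks by this factor. We never have to identify the decay rate of the tail or of either variance. The outside results used are the classical limit theorems and textbook facts on uniform convergence and regular variation.

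The statement needs a correction, whichever proof is used. Under the two printed assumptions the VaR estimator can be inconsistent, and with unequal marginals its variance ratio can be at least of order $\beta^{1/4}$ (Section \ref{sec:ex}). We therefore add Assumption \ref{a:3}. Its two parts supply two estimates on which the original proof also depends (Remark \ref{rem:scope}), and neither part can be deleted. The first holds for the usual marginal families, and the second is automatic for identical marginals.

Several of the ideas are borrowed. Bounding a likelihood ratio on the rare set is a classical route to efficiency; see Juneja and Shahabuddin (2006). The factorization of the likelihood ratio, its estimate on bounded rescaled sets, and the inequality $I(\yy)\ge\|\yy\|$ appear in Deo and Murthy (2021a, 2021b); we prove what we need of them. The cube estimate is the usual local lower bound of large deviations theory. The normality argument is the standard one for sample quantiles (Serfling 1980; Glynn 1996), combined with the convex function of Rockafellar and Uryasev (2000). Our contribution is the direct comparison with $\beta$, valid on the whole unbounded tail event, together with the counterexamples.

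\medskip\noindent\textbf{Notation:} Vectors are set in bold, $\|\cdot\|$ is the maximum norm, and $\R^d_+=[0,\infty)^d$. A function $\Lambda$ is regularly varying with index $\alpha$ if $\Lambda(cu)/\Lambda(u)\to c^\alpha$ as $u\to\infty$ for each $c>0$. The symbol $\Rightarrow$ stands for convergence in distribution.

\section{PROBLEM DESCRIPTION}
Let $\XX$ be a random vector in $\R^d$ with density $f$, and let the loss $L(\XX)$ have distribution function $F_L$ and density $f_L$. The quantities to be estimated are
\[
v_\beta=\inf\{u:F_L(u)\ge1-\beta\}\quad\text{and}\quad C_\beta=v_\beta+\beta^{-1}\E(L(\XX)-v_\beta)^+ .
\]
Since $F_L$ is continuous, $P(L(\XX)>v_\beta)=\beta$. The condition on the loss is that of Deo and Murthy (2021b).

\begin{assumption}\label{a:1}
(i) For all large $u$, every point $\xx$ of the support of $\XX$ with $L(\xx)>u$ lies in $\R^d_+$. (ii) There are $\rho>0$ and a function $L^*:\R^d_+\to\R$, positive somewhere, such that $n^{-\rho}L(n\xx_n)\to L^*(\xx)$ whenever $\xx_n\to\xx$ in $\R^d_+$.
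\end{assumption}

\noindent\textbf{Estimation without IS.} The benchmarks are the limiting variances of the empirical VaR and CVaR,
\begin{equation}\label{eq:naive}
\sigma_v^2(\beta)=\frac{\beta(1-\beta)}{f_L(v_\beta)^2}\quad\text{and}\quad
\sigma_c^2(\beta)=\frac{\Var[(L(\XX)-v_\beta)^+]}{\beta^2}.
\end{equation}
As \eqref{eq:naive} presupposes, $F_L$ is taken to have a positive derivative $f_L(v_\beta)$ at the quantiles considered.

\section{THE IS ALGORITHM}
Fix $h>0$, put $s=(h\log\log(1/\beta))^{1/\rho}$, and let $\beta$ be small enough that $s>1$. The map of Deo and Murthy (2021b) can be written as $\TT(\bm 0)=\bm 0$ and
\[
T_i(\xx)=x_i(1+|x_i|)^{\theta},\qquad\text{where }\ \theta=\theta(\xx)=\frac{\log s}{\log(1+\|\xx\|)} .
\]
On the sphere $\|\xx\|=a$ the exponent $\theta$ is constant, and each coordinate undergoes the same odd increasing bijection of $[-a,a]$ onto $[-sa,sa]$. Thus $\TT$ is a sign-preserving bijection of $\R^d$ with $\|\TT(\xx)\|=s\|\xx\|$. It preserves the closed null set on which a coordinate vanishes or two coordinates have equal modulus, and it is smooth elsewhere. Where $|x_j|$ is largest we have $T_j(\xx)=sx_j$, so the derivative is triangular after reordering, with determinant
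\begin{equation}\label{eq:J}
J(\xx)=s\prod_{i\ne j}(1+|x_i|)^\theta\Big(1+\frac{\theta|x_i|}{1+|x_i|}\Big)\in[1,s^{2d}].
\end{equation}
The upper bound follows from $\theta|x_i|/(1+|x_i|)\le\theta\log(1+|x_i|)\le\log s\le s-1$. Write
\[
\ZZ=\TT(\XX)\quad\text{and}\quad W=f(\ZZ)J(\XX)/f(\XX).
\]

\noindent\textbf{Algorithm 1} (Deo and Murthy 2021b). From $n$ independent copies $(\ZZ_k,W_k)$ of $(\ZZ,W)$, form
\[
G_n(u)=\frac1n\sum_{k=1}^nW_k\ind(L(\ZZ_k)>u)\quad\text{and}\quad
\Phi_n(u)=u+\frac1{n\beta}\sum_{k=1}^nW_k(L(\ZZ_k)-u)^+ .
\]
Return the VaR estimate $\hat v_n=\inf\{u:G_n(u)\le\beta\}$ and the CVaR estimate $\hat C_n=\Phi_n(\hat v_n)$.

\section{VARIANCE REDUCTION GUARANTEES FOR ALGORITHM 1}
Let $\Lambda_i(u)=-\log P(X_i\ge u)$, let $\lambda_i=\Lambda_i'$ be the hazard rate of $X_i$, and put $\LL(\xx)=(\Lambda_1(x_1),\dots,\Lambda_d(x_d))$. Each coordinate of $\YY=\LL(\XX)$ is a standard exponential variable.

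\begin{assumption}\label{a:2}
Each $\Lambda_i$ is regularly varying with an index $\alpha_i>0$. For some $I:\R^d_+\to\R_+$, the density of $\YY$ satisfies $n^{-1}\log f_{\YY}(n\yy_n)\to-I(\yy)$ whenever $\yy_n\to\yy\ne\bm 0$ in $\R^d_+$.
\end{assumption}

This follows at once from Assumption 2 of Deo and Murthy (2021b), which writes $f_{\YY}=pe^{-\varphi}$ and imposes a limit on each factor. Altering $f$ on a null set almost surely leaves the algorithm unchanged, so we use the version given by the change of variables formula,
\begin{equation}\label{eq:f}
f(\xx)=f_{\YY}(\LL(\xx))\prod_{i=1}^d\lambda_i(x_i).
\end{equation}
The next assumption is absent from the original statement.

\begin{assumption}\label{a:3}
(a) For each $\delta>0$ there is a constant $K$ such that $\lambda_i(z)\le Ke^{\delta\Lambda_i(z)}\lambda_i(x)$ for all $i$ and all $0<x\le z\le x(1+x)$. (b) As $u\to\infty$, $-\log P(L(\XX)>u^\rho)=O(\min_i\Lambda_i(u))$.
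\end{assumption}

Part (a) holds for exponential, Weibull, gamma and normal marginals. Part (b) follows from Assumptions \ref{a:1} and \ref{a:2} if the marginals are identical, or if $L^*$ is positive on the coordinate axes. These claims are checked at the end of Section \ref{sec:proof}.

\medskip\noindent\textbf{A uniform bound on the likelihood ratio.} Suppose that $d=1$, $L(x)=x$ and $X$ is standard exponential. Then $W=se^{-(1-1/s)Z}$, which is at most $s\beta^{1-1/s}=\beta^{1-o(1)}$ when $Z>v_\beta$. The same bound holds in general.

\begin{proposition}\label{prop}
Let Assumptions \ref{a:1}--\ref{a:3} hold and let $\varepsilon\in(0,1)$. For all sufficiently small $\beta$,
\begin{equation}\label{eq:key}
f(\TT(\xx))\,J(\xx)\le\beta^{1-\varepsilon}f(\xx)
\end{equation}
at every $\xx\in(0,\infty)^d$ with $L(\TT(\xx))>v_\beta-1$.
\end{proposition}

\begin{theorem}\label{thm}
Let Assumptions \ref{a:1}--\ref{a:3} hold and let $h>0$. For every sufficiently small $\beta$, as $n\to\infty$,
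\[
\sqrt n(\hat v_n-v_\beta)\Rightarrow\sigma_{is,v}(\beta)N(0,1)\quad\text{and}\quad
\sqrt n(\hat C_n-C_\beta)\Rightarrow\sigma_{is,c}(\beta)N(0,1),
\]
where
\begin{equation}\label{eq:isvar}
\sigma_{is,v}^2(\beta)=\frac{\Var[W\ind(L(\ZZ)>v_\beta)]}{f_L(v_\beta)^2}\quad\text{and}\quad
\sigma_{is,c}^2(\beta)=\frac{\Var[W(L(\ZZ)-v_\beta)^+]}{\beta^2}.
\end{equation}
Moreover, for every $\varepsilon>0$, as $\beta\to0$,
\[
\frac{\sigma_{is,v}^2(\beta)}{\sigma_v^2(\beta)}=o(\beta^{1-\varepsilon})\quad\text{and}\quad
\frac{\sigma_{is,c}^2(\beta)}{\sigma_c^2(\beta)}=o(\beta^{1-\varepsilon}).
\]
\end{theorem}

\section{COUNTEREXAMPLES}\label{sec:ex}
The following models satisfy both assumptions of Deo and Murthy (2021b), with $\rho=1$ and $f_{\YY}(\yy)=\exp(-\sum_iy_i)$. They show that neither part of Assumption \ref{a:3} can be deleted. They play no role in the proof.

\subsection{Irregular hazard rates}
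Let $X_1-1$ and $X_2-1$ be independent standard exponentials and let $L(\xx)=x_1$. Assumption \ref{a:3}(b) holds. Fix any $\beta$ with $s>1$, write $v=v_\beta>1$, and put $\theta_0=\min\{1,\log s/\log(2+v)\}$. If $\|\ZZ\|\le v+1$, then $\theta(\XX)\ge\theta_0$ and so $Z_2\ge2^{\theta_0}$. Hence $\ZZ$ never visits the rectangle $R=(v,v+1)\times(1,2^{\theta_0})$, although $P(\XX\in R)>0$. For some $u<v$, a change of variables therefore gives
\[
\E[W\ind(L(\ZZ)>u)]\le P(L(\XX)>u)-P(\XX\in R)<\beta .
\]
By the strong law, $\hat v_n\le u$ for all large $n$, almost surely. The VaR estimator is inconsistent.

The difficulty is not confined to gaps in the support. Take $d=1$, $L(x)=x$ and $\Lambda_1(x)=x+\sin x$ for $x\ge0$. Then $f$ has double zeros at the odd multiples of $\pi$, and the second moment $\E[W^2\ind(Z>v_\beta)]=\int_{v_\beta/s}^\infty s^2f(sx)^2/f(x)\,dx$ is infinite whenever $s$ is irrational.

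\subsection{A degenerate loss}
Let $X_1,X_2$ be independent, with $\Lambda_1(x)=x$ and $\Lambda_2(x)=x^3$ for $x\ge0$. Assumption \ref{a:3}(a) holds. On $\R^2_+$ let $L(\xx)=\sqrt{x_1}$ if $x_2\le e^{-x_1}$, and $L(\xx)=x_2$ otherwise. Then $L^*(\xx)=x_2$. Since $P(X_2\le e^{-x})\sim e^{-3x}$, we have, with $v=v_\beta\to\infty$,
\[
\beta=e^{-v^3}+\int_{v^2}^\infty e^{-x}P(X_2\le e^{-x})\,dx\sim\tfrac14e^{-4v^2}.
\]
The density $f(\xx)=3x_2^2e^{-x_1-x_2^3}$ is positive on the open quadrant, so weighting by $W$ is unbiased. From $X_i\le Z_i\le sX_i$ and \eqref{eq:J} we get $e^{-Z_1-Z_2^3}\le W\le s^6$. By Lemma \ref{lem:clt} below, the estimators are asymptotically normal with the variances \eqref{eq:isvar}. However,
\[
\E[W^2\ind(L(\ZZ)>v)]\ge\E[e^{-X_1-X_2^3}\ind(L(\XX)>v)]\ge\int_{v^2}^\infty e^{-2x-1}P(X_2\le e^{-x})\,dx\sim\frac{e^{-5v^2}}{5e}.
\]
The last expression is of order $\beta^{5/4}$. Hence $\sigma^2_{is,v}(\beta)/\sigma_v^2(\beta)\ge c\beta^{1/4}$ for some $c>0$ and all small $\beta$.

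\section{PROOF OF THEOREM \ref{thm}}\label{sec:proof}
We begin by restating the assumptions. If $g_n(\yy_n)\to g(\yy)$ whenever $\yy_n\to\yy$ in a set $D\subseteq\R^d$, then $g$ is continuous on $D$ and $g_n\to g$ uniformly on compact subsets of $D$ (Rockafellar and Wets 1998, Theorem 7.14). So $I$ is continuous away from $\bm 0$ and $L^*$ is continuous. Rounding shows that the limits in Assumptions \ref{a:1} and \ref{a:2} also hold for real $n\to\infty$, whence $I$ and $L^*$ are homogeneous of degrees $1$ and $\rho$. Consequently, for vectors in $\R^d_+$ with $\|\yy\|,\|\zz\|\to\infty$,
\begin{align}
\log f_{\YY}(\yy')&=-I(\yy)+o(\|\yy\|)&&\text{if }\yy'=\yy+o(\|\yy\|),\label{eq:I}\\
L(\zz')&=L^*(\zz)+o(\|\zz\|^\rho)&&\text{if }\zz'=\zz+o(\|\zz\|).\label{eq:L}
\end{align}
Uniform convergence on $[0,1]^d$ also gives a constant $K$ with
\begin{equation}\label{eq:growth}
|L(\zz)|\le K(1+\|\zz\|)^\rho\quad\text{for all }\zz\in\R^d_+.
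\end{equation}
From regular variation we use two facts: as $u\to\infty$, $\log\Lambda_i(u)\sim\alpha_i\log u$, and $\Lambda_i(cu)/\Lambda_i(u)\to c^{\alpha_i}$ uniformly for bounded $c\ge0$ (Bingham, Goldie, and Teugels 1987, Proposition 1.3.6 and Theorem 1.5.2). In particular, $\Lambda_i(u')=o(\Lambda_i(u))$ if $u'=o(u)$.

\begin{lemma}\label{lem:cube}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $Q(\zz)$ be the event $\{\YY\in\LL(\zz)+(0,1)^d\}$. As $\|\zz\|\to\infty$ in $\R^d_+$,
\[
\log P(Q(\zz))=-I(\LL(\zz))+o(\|\LL(\zz)\|),\quad\text{and}\quad L(\XX)=L^*(\zz)+o(\|\zz\|^\rho)\ \text{ uniformly on }Q(\zz).
\]
Also, $I(\yy)\ge\|\yy\|$ for all $\yy\in\R^d_+$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:I} over a unit cube gives $\log P(\YY\in\yy+(0,1)^d)=-I(\yy)+o(\|\yy\|)$, which is the first claim. This probability is at most $e^{-\|\yy\|}$ because the $Y_i$ are standard exponential, and homogeneity then gives the last claim. For the second, fix $\delta>0$ and put $m=\|\zz\|$. Then
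\[
\Lambda_i(z_i+\delta m)-\Lambda_i(z_i)=\Lambda_i(m)\big[(z_i/m+\delta)^{\alpha_i}-(z_i/m)^{\alpha_i}+o(1)\big]\to\infty .
\]
So for large $m$ we have $z_i<X_i<z_i+\delta m$ on $Q(\zz)$. As $\delta$ is arbitrary, \eqref{eq:L} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Suppose that \eqref{eq:key} fails along a sequence of pairs $(\beta,\xx)$ with $\beta\to0$, $\xx\in(0,\infty)^d$ and $L(\TT(\xx))>v_\beta-1$. All limits below are along this sequence. Put
\[
v=v_\beta,\qquad\zz=\TT(\xx),\qquad m=\|\zz\|,\qquad t=\|\LL(\zz)\|.
\]
By Assumption \ref{a:3}(b), $L(\XX)$ is unbounded above, so $v\to\infty$. By \eqref{eq:growth}, $m\to\infty$ and $v=O(m^\rho)$. Also $t\ge\min_i\Lambda_i(m)\to\infty$. Passing to a subsequence, we may assume that $v/m^\rho\to c\in[0,\infty)$ and $\LL(\zz)/t\to\yy$, where $\|\yy\|=1$.

\medskip\noindent\emph{Step 1: comparison with $\beta$.} We claim that
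\begin{equation}\label{eq:step1}
\log(1/\beta)\le(I(\yy)+o(1))\,t .
\end{equation}
If $c=0$, Assumption \ref{a:3}(b) gives $\log(1/\beta)=O(\min_i\Lambda_i(v^{1/\rho}))=o(\min_i\Lambda_i(m))=o(t)$.

If $c>0$, then $L^*(\zz)\ge v-o(v)$ by \eqref{eq:L}. Fix $\gamma>1$. By Lemma \ref{lem:cube}, eventually $L(\XX)\ge\gamma^\rho v-o(v)>v$ on $Q(\gamma\zz)$, and hence $\beta\ge P(Q(\gamma\zz))$. Regular variation gives $\Lambda_i(\gamma z_i)=\gamma^{\alpha_i}\Lambda_i(z_i)+o(t)$; where $z_i$ stays bounded, both sides are $o(t)$. The same lemma therefore yields
\[
\limsup\,t^{-1}\log(1/\beta)\le I(\gamma^{\alpha_1}y_1,\dots,\gamma^{\alpha_d}y_d).
\]
Letting $\gamma\downarrow1$ proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: the point $\xx$ is much less extreme than $\zz$.} By \eqref{eq:step1} and $t\le\max_i\Lambda_i(m)$, we have $s^\rho=O(\log t)=O(\log m)$. Hence $\|\xx\|=m/s\to\infty$, and eventually $\theta(\xx)\le1$. Pass to a subsequence on which a fixed index $j$ attains $\|\LL(\xx)\|$. Then $\Lambda_j(x_j)\ge\min_i\Lambda_i(\|\xx\|)\to\infty$. Taking logarithms, eventually $\log(1+x_j)\ge\eta\log(1+\|\xx\|)$ for a constant $\eta>0$. Thus $z_j/x_j\ge s^\eta\to\infty$, and
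\[
\|\LL(\xx)\|=\Lambda_j(x_j)=o(\Lambda_j(z_j))=o(t).
\]

\noindent\emph{Step 3: the likelihood ratio.} By \eqref{eq:I}, \eqref{eq:J} and Step 2,
\[
f_{\YY}(\LL(\zz))=e^{-I(\yy)t+o(t)},\qquad f_{\YY}(\LL(\xx))=e^{o(t)},\qquad J(\xx)=e^{o(t)}.
\]
Since $\theta(\xx)\le1$, we have $x_i\le z_i\le x_i(1+x_i)$, and Assumption \ref{a:3}(a) gives
\begin{equation}\label{eq:haz}
\prod_i\lambda_i(z_i)\le e^{o(t)}\prod_i\lambda_i(x_i).
\end{equation}
Substituting in \eqref{eq:f}, we obtain $f(\zz)J(\xx)\le e^{-I(\yy)t+o(t)}f(\xx)$. By \eqref{eq:step1} and $I(\yy)\ge1$, the right side is eventually at most $\beta^{1-\varepsilon}f(\xx)$. This is a contradiction.
\end{proof}

\noindent\textbf{Variance reduction.} Fix $\varepsilon\in(0,1)$, take $\beta$ small, and write $v=v_\beta$. Inequality \eqref{eq:key} holds for almost every $\xx\in\R^d$ with $L(\TT(\xx))>v-1$, since outside $(0,\infty)^d$ its left side vanishes at almost every such $\xx$ by Assumption \ref{a:1}(i). Thus $W\le\beta^{1-\varepsilon}$ almost surely on $\{L(\ZZ)>v-1\}$. Moreover, for measurable $g\ge0$ vanishing on $(-\infty,v-1]$,
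\begin{equation}\label{eq:unb}
\E[Wg(L(\ZZ))]=\int g(L(\TT(\xx)))\,f(\TT(\xx))J(\xx)\,d\xx=\E[g(L(\XX))],
\end{equation}
because by \eqref{eq:key} the set $\{f(\xx)=0\}$ contributes nothing to the integral.

Now let $g(u)$ be $\ind(u>v)$ or $(u-v)^+$. Then $\E[g(L(\XX))^2]$ is finite by \eqref{eq:growth}, as each $X_i^+$ has moments of all orders. Since $g(L(\XX))$ vanishes outside an event of probability $\beta$, the Cauchy--Schwarz inequality gives $(\E[g(L(\XX))])^2\le\beta\,\E[g(L(\XX))^2]$. Applying \eqref{eq:unb} to $g^2$, we conclude that
\[
\Var[Wg(L(\ZZ))]\le\beta^{1-\varepsilon}\E[Wg(L(\ZZ))^2]=\beta^{1-\varepsilon}\E[g(L(\XX))^2]\le\frac{\beta^{1-\varepsilon}}{1-\beta}\Var[g(L(\XX))].
\]
By \eqref{eq:naive} and \eqref{eq:isvar}, both variance ratios are at most $\beta^{1-\varepsilon}/(1-\beta)$. Using $\varepsilon/2$ in place of $\varepsilon$ shows that they are $o(\beta^{1-\varepsilon})$.

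\medskip\noindent\textbf{Asymptotic normality.} The hypotheses of the next lemma have just been verified, so it completes the proof of Theorem \ref{thm}.

\begin{lemma}\label{lem:clt}
Fix $\beta$ and write $v=v_\beta$. Suppose that \eqref{eq:unb} holds, that $W$ is bounded on $\{L(\ZZ)>v-1\}$, and that $(L(\XX)-v)^+$ is square integrable. Then $\hat v_n$ and $\hat C_n$ are asymptotically normal with the variances \eqref{eq:isvar}.
\end{lemma}

\begin{proof}
Fix $a\ne0$, and put $u_n=v+a/\sqrt n$ and $D_n=\sqrt n(G_n(v)-G_n(u_n))$. By \eqref{eq:unb}, $\E D_n\to af_L(v)$ and $\Var D_n=O(|F_L(u_n)-F_L(v)|)\to0$. As $G_n$ is nonincreasing and right-continuous, $\hat v_n\le u_n$ exactly when $G_n(u_n)\le\beta$. The central limit theorem for $G_n(v)$ therefore gives
\[
P\big(\sqrt n(\hat v_n-v)\le a\big)=P\big(\sqrt n(G_n(v)-\beta)\le D_n\big)\to P\big(\sigma_{is,v}(\beta)N(0,1)\le a\big).
\]
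In particular, $\hat v_n$ is finite with probability tending to one. Next, the piecewise linear function $\Phi_n$ has slope $1-G_n(u)/\beta$, and $G_n(u)$ lies between $\beta$ and $G_n(v)$ for $u$ strictly between $v$ and $\hat v_n$. Hence
\[
|\hat C_n-\Phi_n(v)|\le\beta^{-1}|\hat v_n-v|\,|G_n(v)-\beta|=O_P(1/n).
\]
Finally, $\Phi_n(v)$ is an average of i.i.d.\ terms with mean $C_\beta$ and finite variance $\sigma^2_{is,c}(\beta)$, so the central limit theorem applies to it.
\end{proof}

\noindent\textbf{Verification of Assumption \ref{a:3} in common models.} For part (a), it suffices that $\lambda_i$ be positive and continuous on $(0,\infty)$, be asymptotic to a positive multiple of a power of $x$ as $x\downarrow0$, and satisfy $\log\lambda_i=o(\Lambda_i)$ at infinity. Indeed, if $x\le1$ then $x\le z\le2x$ and $\lambda_i(z)/\lambda_i(x)$ is bounded, while on $[1,\infty)$ we have $|\log\lambda_i|\le\delta\Lambda_i/2+O(1)$. Exponential, Weibull, gamma and normal hazard rates are of this kind.

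For part (b), take any $\bm a$ with $L^*(\bm a)>0$, scaled so that $L^*(\bm a)>1$. By Lemma \ref{lem:cube}, $L(\XX)>u^\rho$ on $Q(u\bm a)$ for large $u$. So Assumptions \ref{a:1} and \ref{a:2} alone imply
\begin{equation}\label{eq:tail}
-\log P(L(\XX)>u^\rho)=O\Big(\max_{i:\,a_i>0}\Lambda_i(u)\Big).
\end{equation}
This gives (b) when the $\Lambda_i$ are identical or of the same order, when $L^*$ is positive on every coordinate axis, and when $\bm a$ can be supported on coordinates with $\Lambda_i=O(\min_k\Lambda_k)$.

\begin{remark}\label{rem:scope}
Theorem \ref{thm} remains true if Assumption \ref{a:3} is replaced by the two corresponding estimates used in Deo and Murthy (2021b). Their tail asymptotic $\log P(L(\XX)>u)\sim-I^*\Lambda(u^{1/\rho})$, with $I^*$ finite and $\Lambda$ read as $\min_i\Lambda_i$, implies part (b). Part (a) enters our proof only through \eqref{eq:haz}. Their proof uses a lower bound on a term $b_\beta$ which amounts to $J(\xx)\prod_i\lambda_i(z_i)/\lambda_i(x_i)\le\exp(o(\Lambda(v_\beta^{1/\rho})))$ uniformly. This implies \eqref{eq:haz}, because $J\ge1$ and $\Lambda(v_\beta^{1/\rho})=O(t)$. The present proof thus covers every model in which those two steps of the original proof are valid.
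\end{remark}

\begin{remark}
Assumption \ref{a:3}(b) can be omitted if $L-L^*$ is bounded on $\R^d_+$ and $L^*$ is nondecreasing in each coordinate. In that case $v_\beta\to\infty$ by \eqref{eq:tail}. On $Q(\gamma\zz)$ we have $\XX\ge\gamma\zz$, hence $L(\XX)\ge\gamma^\rho v-O(1)>v$, and the second case of Step 1 applies for every $c$. This covers, for example, $L(\xx)=\min_ix_i$ with unequal indices $\alpha_i$, for which (b) fails.
\end{remark}

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bingham, N. H., C. M. Goldie, and J. L. Teugels. 1987. \emph{Regular Variation}. Cambridge University Press.

de Valk, C. 2016. ``Approximation and Estimation of Very Small Probabilities of Multivariate Extreme Events''. \emph{Extremes} 19:687--717.

Deo, A., and K. Murthy. 2021a. ``Achieving Efficiency in Black Box Simulation of Distribution Tails with Self-structuring Importance Samplers''. arXiv:2102.07060.

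Deo, A., and K. Murthy. 2021b. ``Efficient Black-Box Importance Sampling for VaR and CVaR Estimation''. arXiv:2106.10236.

Deo, A., and K. Murthy. 2023. ``Importance Sampling for Minimization of Tail Risks: A Tutorial''. In \emph{Proceedings of the 2023 Winter Simulation Conference}. arXiv:2307.04676.

Deo, A., K. Murthy, and T. Sarker. 2022. ``Combining Retrospective Approximation with Importance Sampling for Optimising Conditional Value at Risk''. In \emph{Proceedings of the 2022 Winter Simulation Conference}. arXiv:2206.12835.

Glynn, P. W. 1996. ``Importance Sampling for Monte Carlo Estimation of Quantiles''. In \emph{Proceedings of the 2nd St.\ Petersburg Workshop on Simulation}, 180--185.

Juneja, S., and P. Shahabuddin. 2006. ``Rare-Event Simulation Techniques: An Introduction and Recent Advances''. In \emph{Handbooks in Operations Research and Management Science}, Volume 13, 291--350. Elsevier.

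Rockafellar, R. T., and S. Uryasev. 2000. ``Optimization of Conditional Value-at-Risk''. \emph{Journal of Risk} 2(3):21--41.

Rockafellar, R. T., and R. J.-B. Wets. 1998. \emph{Variational Analysis}. Springer.

Serfling, R. J. 1980. \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

Sun, L., and L. J. Hong. 2010. ``Asymptotic Representations for Importance-Sampling Estimators of Value-at-Risk and Conditional Value-at-Risk''. \emph{Operations Research Letters} 38(4):246--251.
\par\endgroup

\end{document}
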